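\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Ptv}{P^{\mathrm{tv}}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Regularization in Online Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rates that penalized least squares can attain in online regression when the penalty is chosen as well as possible. Rakhlin and Sridharan showed that sequential entropy $\beta^{-p}$, with $p<2$, permits regret $n^{p/(p+2)}$. For every such $p$ we exhibit a convex class on which no regularizer attains this rate, even one that is nonconvex and changes with time. Over convex symmetric classes, the worst-case regret of the best regularizer is of order $n^{p/2}$ for $p<1$, $\sqrt n$ for $1\le p<2$, and $n^{1-1/p}$ for $p>2$.

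On Besov balls with integrability index below two, where nonquadratic penalties beat all linear methods on i.i.d.\ data, we show that no penalty improves on the rate of a quadratic one. We also bound the regret of every fixed regularizer from below by a form of the eluder dimension. This bound is tight up to constants for the unit ball of every $2$-uniformly convex space.
\end{abstract}

\section{Introduction}

In online regression a forecaster sees a covariate $x_t$, announces a prediction $\hat y_t$, and then learns the response $y_t$. Nothing is assumed about the origin of the data. Performance relative to a class $\F$ is measured by the regret
\begin{align}\label{eq:regret}
\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in\F}\sum_{t=1}^n(f(x_t)-y_t)^2 .
\end{align}
Rakhlin and Sridharan \cite{RS14} proved that sequential entropy $\beta^{-p}$ permits regret $n^{p/(p+2)}$ for $p<2$ and $n^{1-1/p}$ for $p>2$. Matching lower bounds appear in \cite{RS14,JPR25}. Their optimal forecaster involves a supremum over trees, so they also give a recipe for deriving simpler ones. For linear classes the recipe produces the Vovk--Azoury--Warmuth forecaster \cite{Vovk01,AW01}, which is built on least squares with a quadratic penalty. We ask how far this derivation extends. Does every convex class admit a penalty that attains the optimal rate?

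There are good reasons to expect one. For i.i.d.\ data, least squares over a convex class attains the rate $n^{-2/(2+p)}$ when $p<2$ \cite{LRS15}. For online learning with linear losses, a suitable regularizer is always nearly optimal \cite{SST11}. For square loss, kernel penalties are essentially optimal on Sobolev balls with integrability index at least two and smoothness above half the dimension \cite{ZGGR21}. When the index is below two, linear methods are suboptimal \cite{DJ98,BW19}, but in statistics a total variation penalty repairs the defect \cite{MvdG97}. Optimal online algorithms for H\"older and Besov classes are known \cite{GG15,LGW25}, though they are of a different kind and combine many learners across scales.

The answer is negative for every $p\in(0,2)$. The exact worst-case rate of the best regularizer is $n^{\min\{p,1\}/2}$ in this range, so regularization has a second phase transition, at $p=1$. For $1\le p<2$ it gains nothing, in the worst case, from the curvature of the loss. We also find the exact rate on Besov balls. At the smoothness of univariate functions whose derivative has bounded variation, regret $n^{1/5}$ is attainable, while the best penalty gives $n^{1/4}$. The lower bounds allow an arbitrary regularizer on each round, provided that it is chosen before the data are seen.

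The obstruction can be described in a few lines. A forecaster with small regret must move its prediction at a point after a long run of equal responses there. The adversary can then cancel the run with opposite responses. Penalized least squares loses a definite amount on each such closed loop. The benchmark class only has to make each loop a credible threat separately, whereas the forecaster pays for all of them.

We build on the usual decomposition of the loss into a potential and stability terms \cite{AW01,CBL06}. Gofer and Mansour \cite{GM16} used the sign of these terms to bound the regret of regularized leaders from below for linear losses. In the i.i.d.\ setting, least squares over the convex hull of a finite class is known to be suboptimal for competing with that class \cite{LM09}. We know of no earlier result that separates all regularizers from the minimax rate of online regression on a convex class.

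\section{Background}

Responses lie in $[-1,1]$, and $\F$ is a class of functions $\X\to[-1,1]$. The horizon $n$ is known. The minimax value of \eqref{eq:regret} is denoted by $V_n$, and $L_t(f)=\sum_{s\le t}(f(x_s)-y_s)^2$.

\begin{definition}
A \emph{regularizer} is any map $R:[-1,1]^\X\to(-\infty,\infty]$ that is bounded below and not identically infinite. A sequence $R_1,\dots,R_n$, fixed before the game, defines two forecasters.
\begin{itemize}
\item The \emph{leader} predicts $f(x_t)$ for a minimizer $f$ of $R_t+L_{t-1}$. More generally, it may predict any limit of $f_k(x_t)$ along a minimizing sequence. Ties are broken in any measurable way.
\item The \emph{last-step forecaster} \cite{Forster99} predicts
\[
\hat y_t=\tfrac14\Big[\inf_f\big\{R_t(f)+L_{t-1}(f)+(f(x_t)+1)^2\big\}-\inf_f\big\{R_t(f)+L_{t-1}(f)+(f(x_t)-1)^2\big\}\Big].
\]
\end{itemize}
\end{definition}

The second formula is what the recipe of \cite[Section 6]{RS14} returns for any relaxation of the form
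\begin{align}\label{eq:relax}
-\inf_f\{R_t(f)+L_t(f)\}+(\text{a function of }x_1,\dots,x_t).
\end{align}
The infima are not restricted to $\F$. All our statements hold for each of the two forecasters, so fix either one. Let $\Ptv_n$ be the infimum of its worst-case regret over all time-varying sequences $R_1,\dots,R_n$, and let $P_n$ be the infimum over constant sequences $R_t=R$. Then $V_n\le\Ptv_n\le P_n$.

We recall two notions from \cite{RST15}. A tree $\x$ of depth $n$ assigns to each $\epsilon\in\{\pm1\}^n$ values $\x_t(\epsilon)$ that depend only on $\epsilon_1,\dots,\epsilon_{t-1}$. A set of real-valued trees is a $\beta$-cover of $\F$ on $\x$ if, for each $f\in\F$ and each $\epsilon$, some member $\mathbf v$ satisfies $\sum_t(f(\x_t(\epsilon))-\mathbf v_t(\epsilon))^2\le n\beta^2$. Let $\cN_2(\beta,\F,n)$ be the size of the smallest cover, maximized over $\x$. Our entropy assumption is that, for some constant $A$,
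\begin{align}\label{eq:entropy}
\log\cN_2(\beta,\F,n)\le A\beta^{-p}\qquad\text{for all }n\ge1,\ \beta\in(0,1].
\end{align}
With independent uniform signs $\epsilon_t$, the sequential Rademacher complexity satisfies \cite{RST15}
\begin{align}\label{eq:dudley}
\Rad_n:=\sup_\x\En\sup_{f\in\F}\sum_{t=1}^n\epsilon_tf(\x_t(\epsilon))\le\inf_{\rho\in(0,1]}\Big\{4\rho n+12\sqrt n\int_\rho^1\sqrt{\log\cN_2(\beta,\F,n)}\,d\beta\Big\}.
\end{align}

\section{Main Results}

In the first two theorems, $c$ and $C$ may depend on $p$ and $A$. A class is symmetric if $\F=-\F$.

\begin{theorem}\label{thm:lower}
For each $p>0$ there is a convex symmetric class satisfying \eqref{eq:entropy} such that, for all large $n$:
\begin{itemize}
\item if $p\in(0,1)$, then $\Ptv_n\ge cn^{p/2}$;
\item if $p\in[1,2]$, then $\Ptv_n\ge c\sqrt n$;
\item if $p>2$, then $\Ptv_n\ge cn^{1-1/p}$.
\end{itemize}
\end{theorem}

For $p<2$ these classes have $V_n\le Cn^{p/(p+2)}$ by \cite[Theorem 1]{RS14}, so the loss is polynomial in $n$. The third item is the known minimax rate. The next theorem shows that the exponents are exact.

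\begin{theorem}\label{thm:upper}
For every convex symmetric class satisfying \eqref{eq:entropy}:
\begin{itemize}
\item if $p\in(0,1)$, then $P_n\le Cn^{p/2}$, and a quadratic form restricted to $\F$ attains this bound;
\item if $p\in[1,2)$, then $P_n\le C\sqrt n$;\footnote{At $p=2$ the bound is $C\sqrt n\log(en)$, and we do not determine the logarithmic factor.}
\item if $p>2$, then $P_n\le Cn^{1-1/p}$.
\end{itemize}
\end{theorem}

For an individual class, the obstruction is measured by
\[
\cE_n(\lambda)=\sup_{x_1,\dots,x_n}\sum_{t=1}^n\sup_{f\in\F}\frac{f(x_t)^2}{\lambda+\sum_{s\le t}f(x_s)^2},
\qquad D_n=\inf_{\lambda\ge1}\{\lambda+\cE_n(\lambda)\}.
\]
The sum is a form of the eluder dimension of Russo and Van Roy \cite{RVR13}. It is used in \cite{AJZ23} to control exploration in reinforcement learning. Here it appears as a lower bound in a problem with full information.

\begin{theorem}\label{thm:eluder}
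Let $\F$ be convex and symmetric.
\begin{itemize}
\item For an absolute constant $c>0$, we have $1+P_n\ge cD_n$.
\item Suppose that $\F$ is the unit ball of a normed space of functions in which, for some $\gamma\in(0,1]$,
\begin{align}\label{eq:uc}
\|f\|^2+\|h\|^2-2\big\|\tfrac{f+h}2\big\|^2\ge\tfrac\gamma2\|f-h\|^2\quad\text{for all }f,h.
\end{align}
Then $P_n\le8D_n/\gamma$, using multiples of the squared norm restricted to $\F$.
\end{itemize}
\end{theorem}

Subspaces of $L_q$ with $1<q\le2$ satisfy \eqref{eq:uc} with $\gamma=q-1$ \cite{BCL94}.

\begin{remark}
The lower bound in Theorem~\ref{thm:eluder} uses only two properties: the regularizer stays the same while the covariate does, and its domain satisfies $|f(x_t)|\le1$. For a convex regularizer on real-valued functions with $R(0)<\infty$, clipping the leader's prediction amounts to imposing this constraint. The bound therefore also covers unconstrained convex penalties followed by clipping, with or without the extra term $f(x_t)^2$ of the Vovk--Azoury--Warmuth forecaster.
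\end{remark}

We now derive the theorems from the statements in the following sections, whose proofs are in the appendix.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For $p<1$, take Example~\ref{ex:besov} with $d=q=1$ and $s=1/p$. For $p\in[1,2]$, take the unit ball of $\ell_1$ as a class of functions on $\mathbb N$. It satisfies \eqref{eq:entropy} by Lemma~\ref{lem:l1}, and Lemma~\ref{lem:star} applies with $\beta=1/30$. For $p>2$, take $\{f:|f(i)|\le i^{-1/p}\text{ for all }i\in\mathbb N\}$. Its entropy in the supremum norm is at most $\sum_{i\le\beta^{-p}}\log(1+i^{-1/p}/\beta)=O(\beta^{-p})$. Independent signs at the points $1,\dots,n$ force expected regret at least $\sum_{i\le n}(2i^{-1/p}-i^{-2/p})\ge n^{1-1/p}$ on any forecaster.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
For $p\ge1$, combine Corollary~\ref{cor:mart} with \eqref{eq:dudley}. For $p<1$ we use Corollary~\ref{cor:quad}. Since $\F$ is convex and symmetric, the operator $T$ there maps the unit ball of $L_2(\mu)$ into $\F$. Thus $\F$, viewed in $L_2(\pi)$, contains a $k$-dimensional ball of radius $s_k$. Covering this ball at scale $s_k/2$ takes at least $2^k$ points. If $\pi$ has rational weights, \eqref{eq:entropy} on a tree with constant levels gives $k\log2\le A(s_k/2)^{-p}$. Hence $s_k\le Ck^{-1/p}$, and this extends to all finitely supported $\pi$ by continuity. It remains to set $\alpha=1/p$ in
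\begin{align}\label{eq:sum}
\sum_{k\ge1}\log(1+C\sqrt n\,k^{-\alpha})\le\int_0^\infty\log(1+C\sqrt n\,u^{-\alpha})\,du=C'n^{1/(2\alpha)}\qquad(\alpha>1).
\end{align}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eluder}}]
The first item is Lemma~\ref{lem:eluder} with $\lambda=1+P_n$. For the second, apply Lemma~\ref{lem:upper} with $R=(\lambda/\gamma)\|\cdot\|^2$ on $\F$ and $\omega=(\lambda/2)\|\cdot\|^2$. The inequality
\begin{align}\label{eq:amgm}
4|u|-v/2\le8u^2/v\qquad(v>0)
\end{align}
and homogeneity bound the regret by $\lambda/\gamma+8\cE_n(\lambda)$.
\end{proof}

\subsection{Gaps and Closed Loops}

Write $\ell_t=\hat y_t^2-2y_t\hat y_t$ and $\cL_T=\sum_{t\le T}\ell_t$, so that $\cL_T$ is the regret against the zero function. A regret bound at time $n$ also holds at all earlier times, because a sequence can be completed with responses that the comparator predicts exactly.

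Let $Q_t(z)$ be the number of rounds up to $t$ with covariate $z$, and let $S_t(z)$ be the sum of the responses on those rounds. Define the potential $\Phi$ and the \emph{gap} $g_t$ by
\begin{align}
\Phi_R(S,Q)&=\inf_f\Big\{R(f)+\sum_z\big(Q(z)f(z)^2-2S(z)f(z)\big)\Big\},\notag\\
\ell_t&=g_t+\Phi_{R_t}(S_t,Q_t)-\Phi_{R_t}(S_{t-1},Q_{t-1}).\label{eq:gap}
\end{align}
For every regularizer, \emph{$\Phi_R$ is nondecreasing in $Q$}. Hence rounds that return $S$ to its earlier value cannot lower the potential.

Let $\Psi_t(s)=-\Phi_{R_t}(S,Q_t)$, where $S(x_t)=s$ and $S=S_{t-1}$ at all other points. This function is convex and $2$-Lipschitz, and it does not depend on any response given at the point $x_t$. Put
\[
m_t(s)=\tfrac14\big(\Psi_t(s+1)-\Psi_t(s-1)\big).
\]
Then $m_t$ is nondecreasing, $1$-Lipschitz and $[-1,1]$-valued, and the last-step forecaster predicts $m_t(S_{t-1}(x_t))$. A bar denotes clipping to $[-\frac12,\frac12]$. The first lemma says that sensitivity to the responses produces gaps.

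\begin{lemma}\label{lem:gap}
Fix $x_1,\dots,x_t$ and the values of $S_{t-1}$ away from $x_t$, and write $s=S_{t-1}(x_t)$.
\begin{enumerate}
\item[(i)] $m_t(s-2)\le\hat y_t\le m_t(s+2)$.
\item[(ii)] If $y_t=\pm1$, then $g_t\ge0$.
\item[(iii)] Outside a countable set of $s$, the gap is a function $g(s,y_t)$. Its average $G(s)=\frac12(g(s,1)+g(s,-1))$ satisfies, for all $u\le v$,
\[
\bar m_t(v)-\bar m_t(u)\le512\int_{u-1/4}^{v+1/4}G(s)\,ds .
\]
\end{enumerate}
\end{lemma}

For an integer $K\ge4$, set $w_t(s_0)=\bar m_t(s_0+2K-1)-\bar m_t(s_0-2K+1)\ge0$. The second lemma says that small regret requires sensitivity.

\begin{lemma}\label{lem:response}
Suppose the worst-case regret is at most $\lambda$, and $\pm f\in\F$. Take any history of length $T\le n-K$, followed by $x_{T+1}=\dots=x_{T+K}=x$. If $|S_T(x)-s_0|\le2$, then
\[
\sum_{t=T+1}^{T+K}w_t(s_0)\ge2K|f(x)|-\sum_{t\le T+K}f(x_t)^2-(\lambda-\cL_T).
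\]
\end{lemma}

The sensitivity may be concentrated near a few values of $s$, so the adversary searches for it at random.

\begin{definition}
A \emph{$(K,\theta)$-loop} is a random sequence of $6K$ signs. Its height $\nu$ is uniform on $\{-K,\dots,K\}$ with probability $\theta$, and is zero otherwise. It has three parts of length $2K$.
\begin{itemize}
\item The \emph{opening} consists of $K-|\nu|$ pairs $(1,-1)$ followed by $2|\nu|$ copies of the sign of $\nu$.
\item The \emph{middle} consists of $K$ pairs $(\sigma,-\sigma)$, where $\sigma$ is a uniform sign independent of $\nu$.
\item The \emph{closing} is the opening with all signs negated.
\end{itemize}
\end{definition}

A loop sums to zero, and its partial sums are at most $2|\nu|+1$ in absolute value.

\begin{lemma}\label{lem:loop}
Let $t$ be a middle round of a $(K,\theta)$-loop played at $x$. Suppose the covariates and the values of $S_{t-1}$ away from $x$ are fixed, and $S_{t-1}(x)=s_0+U+\zeta$. Here $s_0$ is fixed, $\zeta$ is the sum of the loop's signs before round $t$, and $U$ is uniform on $[-1,1]$ and independent of the loop. Then, with $c_0=1/3072$,
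\[
\En g_t\ge c_0\theta\,w_t(s_0)/K .
\]
\end{lemma}

\section{Further Examples}

\begin{example}[Besov spaces]\label{ex:besov}
Let $\X=[0,1]^d$, $1\le q\le2$, $1\le r\le\infty$ and $s>d/q$. Let $\F$ be a centered ball of $B^s_{q,r}$ whose members are bounded by $1$. Its entropy in the supremum norm is $O(\beta^{-d/s})$ \cite{ET96}. Hence \eqref{eq:entropy} holds with $p=d/s<2$, and $V_n=O(n^{d/(2s+d)})$. We prove in the appendix that
\[
\Ptv_n\asymp P_n\asymp n^{d/(2s'+d)},\qquad s'=s-d\Big(\frac1q-\frac12\Big),
\]
and that a quadratic form restricted to $\F$ attains this rate. Thus regularization is suboptimal whenever $q<2$. For $d=1$, the reduced smoothness $s'$ is the one that governs \emph{linear} estimators in statistics \cite{DJ98}. In the online problem it governs every penalty. For $d=q=1$ and $s=2$, the two rates are $n^{1/5}$ and $n^{1/4}$.
\end{example}

\begin{example}[Sparse linear predictors]
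Let $\X=[-1,1]^M$ and $\F=\{x\mapsto ax_i:|a|\le1,\ i\le M\}$. Aggregation over a $1/n$-net gives $V_n=O(\log(Mn))$ \cite{Vovk01}. Apply Lemma~\ref{lem:star} at the basis vectors with $\beta=\min\{1/30,M/(C\sqrt n)\}$. Once $M$ and $n$ exceed an absolute constant, it gives
\[
\Ptv_n\ge c\min\{M,\sqrt n\}.
\]
This covers $\ell_0$ and $\ell_1$ penalties with any schedule of weights fixed in advance. The argument uses only $2M+1$ comparators, so it also applies to a finite class with $V_n=O(\log M)$.
\end{example}

\section{Lower Bounds}

The first bound uses a real-valued form of the star configuration of Hanneke and Yang \cite{HY15}.

\begin{definition}
The class $\F$ contains a \emph{star of size $M$ and height $\beta$} if there are points $z_1,\dots,z_M$ and functions $0,\pm f_1,\dots,\pm f_M\in\F$ with $f_i(z_j)=\beta\,\mathbf 1\{i=j\}$.
\end{definition}

\begin{lemma}\label{lem:star}
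There are absolute constants $c,C>0$ with the following property. If $n\ge C$, $n^{-1/2}\le\beta\le1/30$, and $\F$ contains a star of height $\beta$ and size at least $C\beta\sqrt n$, then $\Ptv_n\ge c\beta\sqrt n$.
\end{lemma}

When $R_t$ changes with time, the potentials in \eqref{eq:gap} do not telescope. The proof therefore uses a stationary sequence of loops. Under this sequence the expected increment of every potential is nonnegative on every round.

For a fixed regularizer, stationarity is unnecessary, and the loops can be placed along any sequence of points.

\begin{lemma}\label{lem:eluder}
Let $\F$ be convex and symmetric. If a fixed regularizer has worst-case regret at most $\lambda$, where $\lambda\ge1$, then $\cE_n(\lambda)\le C\lambda$ for an absolute constant $C$.
\end{lemma}

Arbitrarily large stars of constant height are compatible with small entropy.

\begin{lemma}\label{lem:l1}
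The class $\{f:\mathbb N\to\mathbb R\ :\ \sum_i|f(i)|\le1\}$ satisfies \eqref{eq:entropy} with $p=1$.
\end{lemma}

\section{Regularizers and Relaxations}

The upper bounds follow from a version of the standard stability argument \cite{CBL06}.

\begin{lemma}\label{lem:upper}
Let $\F$ be convex, let $R$ be infinite outside $\F$, and let $\sup_\F R-\inf_\F R\le\lambda$. Suppose that $R(f)+R(h)-2R(\frac{f+h}2)\ge\omega(f-h)$ for all $f,h\in\F$. Then the regret is at most
\[
\lambda+\sup\sum_{t=1}^n\Big\{4|\Delta_t(x_t)|-\omega(\Delta_t)-\frac12\sum_{s\le t}\Delta_t(x_s)^2\Big\},
\]
where the supremum is over $x_t\in\X$ and $\Delta_t\in\F-\F$.
\end{lemma}

Our first choice of $R$ adapts the martingale construction of Pisier \cite{Pisier75}, which was brought to online learning in \cite{SST11}.

\begin{corollary}\label{cor:mart}
Every convex class satisfies $P_n\le12\,\Rad_n$.
\end{corollary}

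Our second choice is quadratic. For finitely supported probability measures $\mu$ on $\F$ and $\pi$ on $\X$, let $s_1\ge s_2\ge\dots$ be the singular values of
\[
T:L_2(\mu)\to L_2(\pi),\qquad(Tv)(x)=\int v(f)f(x)\,\mu(df).
\]

\begin{corollary}\label{cor:quad}
Let $\F$ be convex and symmetric, and let $\Gamma=\sup_{\mu,\pi}\sum_k\log(1+\sqrt n\,s_k)$. Some nonnegative quadratic form, restricted to $\F$, has regret at most $36\,\Gamma$.
\end{corollary}

\begin{remark}
The restriction responsible for our lower bounds is that the penalty cannot see the past covariates. The optimal relaxation of \cite[Section 6]{RS14} is a supremum, over trees, of $\En\sup_{f\in\F}\{Z(f,\epsilon)-L_t(f)\}$, where $Z$ does not involve the data. Choose a function $f^\epsilon$ for each path, and let $h=\En f^\epsilon$. Then
\[
\En L_t(f^\epsilon)=L_t(h)+\sum_{s\le t}\operatorname{Var}f^\epsilon(x_s).
\]
That relaxation therefore has the form \eqref{eq:relax}, with a penalty on $h$ that depends on $x_1,\dots,x_t$ but on no response. Theorem~\ref{thm:lower} shows that for $p<2$ this dependence cannot be removed, nor replaced by dependence on time.
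\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AJZ23} A.~Agarwal, Y.~Jin and T.~Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. \emph{COLT}, 2023.
\bibitem{AW01} K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem{BW19} D.~Baby and Y.-X.~Wang. Online forecasting of total-variation-bounded sequences. \emph{NeurIPS}, 2019.
\bibitem{BCL94} K.~Ball, E.~Carlen and E.~Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 115, 1994.
\bibitem{CBL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{DJ98} D.~Donoho and I.~Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.}, 26, 1998.
\bibitem{ET96} D.~Edmunds and H.~Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press, 1996.
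\bibitem{Forster99} J.~Forster. On relative loss bounds in generalized linear regression. \emph{Fundamentals of Computation Theory}, 1999.
\bibitem{GG15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015.
\bibitem{GM16} E.~Gofer and Y.~Mansour. Lower bounds on individual sequence regret. \emph{Machine Learning}, 103, 2016.
\bibitem{HY15} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.
\bibitem{JPR25} Z.~Jia, Y.~Polyanskiy and A.~Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.
\bibitem{LM09} G.~Lecu\'e and S.~Mendelson. Aggregation via empirical risk minimization. \emph{Probab. Theory Related Fields}, 145, 2009.
\bibitem{LRS15} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
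\bibitem{LGW25} P.~Liautaud, P.~Gaillard and O.~Wintenberger. Minimax adaptive online nonparametric regression over Besov spaces. Preprint, 2025.
\bibitem{MvdG97} E.~Mammen and S.~van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25, 1997.
\bibitem{Pisier75} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.
\bibitem{RS14} A.~Rakhlin and K.~Sridharan. Online nonparametric regression. arXiv:1402.2594, 2014.
\bibitem{RST15} A.~Rakhlin, K.~Sridharan and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Related Fields}, 161, 2015.
\bibitem{RVR13} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NIPS}, 2013.
\bibitem{SST11} N.~Srebro, K.~Sridharan and A.~Tewari. On the universality of online mirror descent. \emph{NIPS}, 2011.
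\bibitem{Triebel06} H.~Triebel. \emph{Theory of Function Spaces III}. Birkh\"auser, 2006.
\bibitem{Vovk01} V.~Vovk. Competitive on-line statistics. \emph{Int. Statist. Review}, 69, 2001.
\bibitem{ZGGR21} O.~Zadorozhnyi, P.~Gaillard, S.~Gerchinovitz and A.~Rudi. Online nonparametric regression with Sobolev kernels. Preprint, 2021.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gap}}]
Let $J(f)\ge0$ be the objective defining $\Phi_{R_t}(S_{t-1},Q_{t-1})$ minus its infimum. It is defined for every real $s$. Let $a\in[-1,1]$ be a prediction of the leader, and put
\[
\psi(y)=\sup_f\{2yf(x_t)-f(x_t)^2-J(f)\}=\Psi_t(s+y)+\Phi_{R_t}(S_{t-1},Q_{t-1}).
\]
Then
\begin{align}\label{eq:psi}
g_t=\hat y_t^2-2y_t\hat y_t+\psi(y_t),\qquad 2ay-a^2\le\psi(y)\le y^2 .
\end{align}
The lower bound on $\psi$ comes from the minimizing sequence that defines $a$, and the upper bound from $J\ge0$. In particular $\psi(a)=a^2$, and $2a$ is a subgradient of $\Psi_t$ at $s+a\in[s-1,s+1]$. By convexity, $m_t(s-2)\le a\le m_t(s+2)$. The same bounds hold for $m_t(s)$, which proves (i).

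Let $\kappa(s)=\frac12(\Psi_t(s+1)+\Psi_t(s-1))-\Psi_t(s)\in[0,2]$. For the leader, \eqref{eq:psi} gives $g_t\ge0$. Moreover, $2a$ is a subgradient of $-\Phi_{R_t}(S_{t-1},Q_{t-1})$ as a convex function of $s$. So $a$ is unique outside a countable set of $s$, and there
\[
G(s)=a^2+\psi(0)+\kappa(s)\ge\kappa(s).
\]

For the last-step forecaster, write $m=m_t(s)$. Since $4m=\psi(1)-\psi(-1)$, the gaps at $y_t=\pm1$ coincide. Averaging them with weights $(1\pm a)/2$ gives
\[
g(s,\pm1)=(m-a)^2+\Big[\tfrac{1+a}2\psi(1)+\tfrac{1-a}2\psi(-1)-\psi(a)\Big]\ge(m-a)^2+(1-|a|)\kappa(s).
\]
The inequality holds because the bracket, as a function of $a$, is concave, vanishes at $\pm1$, and equals $\kappa(s)$ at $0$. This completes (ii). If $|m|\le3/4$, then either $|a|\le7/8$ or $(m-a)^2\ge1/64$. Hence, for both forecasters and almost every $s$,
\begin{align}\label{eq:kappa}
|m_t(s)|\le3/4\quad\Longrightarrow\quad\kappa(s)\le128\,G(s).
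\end{align}

Let $\Psi_t''$ denote the second derivative as a measure. Then $\kappa(s)=\frac12\int(1-|z-s|)_+\Psi_t''(dz)$, and so
\[
\kappa(s-\tfrac14)+\kappa(s+\tfrac14)\ge\tfrac18\Psi_t''([s-1,s+1])\ge\tfrac12m_t'(s)
\]
almost everywhere. If $|m_t(s)|\le1/2$, then $|m_t(s\pm\frac14)|\le3/4$. Otherwise $\bar m_t'(s)=0$. By \eqref{eq:kappa}, we get $\bar m_t'(s)\le256\,(G(s-\frac14)+G(s+\frac14))$ almost everywhere. Integration over $[u,v]$ proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:response}}]
We may assume $f(x)\ge0$. For $\sigma=\pm1$, continue the history with $K$ responses equal to $\sigma$. The functions $m_t$ are the same in both continuations. Every real $v$ satisfies $v^2-2\sigma v\ge-2\sigma\bar v$. On the new rounds $|S_{t-1}(x)-s_0|\le K+1$, and $K+3\le2K-1$. Lemma~\ref{lem:gap}(i) therefore gives $\ell_t\ge-2\sigma\bar m_t(s_0+\sigma(2K-1))$. The regret bound against $\sigma f$ now yields
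\[
\cL_T-2\sigma\sum_{t=T+1}^{T+K}\bar m_t\big(s_0+\sigma(2K-1)\big)\le\lambda+\sum_{t\le T+K}f(x_t)^2-2\sigma\sum_{t\le T}y_tf(x_t)-2Kf(x).
\]
Average the two inequalities.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:loop}}]
The response $y_t$ is a uniform sign independent of $(\nu,U)$. The partial sum $\zeta$ equals $2\nu$ on the first round of a pair and $2\nu-y_t$ on the second. The variable $U+2\nu$ has density at least $\theta/(4K+2)$ on $[-2K-1,2K+1]$. Thus, given either value of $y_t$, the variable $U+\zeta$ has density at least $\theta/(6K)$ on $[-2K,2K]$. By Lemma~\ref{lem:gap}(ii) and (iii),
\[
\En g_t\ge\frac\theta{6K}\int_{s_0-2K}^{s_0+2K}G(s)\,ds\ge\frac{\theta\,w_t(s_0)}{3072K}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:star}}]
Set
\[
\theta=\frac1{2800},\qquad K=\Big\lfloor\frac{\sqrt{c_0\theta n}}3\Big\rfloor,\qquad M=\Big\lceil\frac{2n\beta}K\Big\rceil,\qquad N=\Big\lfloor\frac n{2M}\Big\rfloor,\qquad\lambda=\frac{K\beta}{28}.
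\]
Since $\beta\ge n^{-1/2}$ and $K\le\sqrt n$, we have $M\le4n\beta/K$. For $C$ large enough, $\theta K^2\ge1$, $n\ge4K$, and the star has at least $M$ points. Also
\[
N-1\ge\frac K{8\beta}-2\ge\frac K{10\beta}\ge3K .
\]
We assume that the worst-case regret is at most $\lambda$ and derive a contradiction. This suffices, as $\lambda\ge c\beta\sqrt n$.

\emph{The adversary.} Concatenate independent $(K,\theta)$-loops, indexed by $\mathbb Z$, that visit $z_1,\dots,z_M$ cyclically. Shift time by an independent uniform element of $\{0,\dots,6KM-1\}$. Let $\zeta_t$ be the sum of the signs of the current loop up to and including time $t$. The process $(x_t,y_t,\zeta_t)_{t\in\mathbb Z}$ is stationary.

The game begins with a preamble of $N$ rounds at each $z_i$. The first response at $z_i$ is an independent uniform variable $U(z_i)$ on $[-1,1]$. The other $N-1$ responses equal $\zeta_0/(N-1)\in[-1,1]$ if $z_i=x_0$, and are zero otherwise. There remain $n'=n-MN\ge n/2$ rounds. Number them $1,\dots,n'$ and play $(x_t,y_t)$ on them. The quantities $S_t$, $Q_t$ and $\cL_t$ include the preamble. With $\delta_x$ the indicator of $x$, on the points $z_i$ we have
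\[
S_t=U+\zeta_t\delta_{x_t},\qquad Q_t=N+\sum_{s=1}^t\delta_{x_s}\qquad(0\le t\le n').
\]

\emph{The forecaster pays for the gaps.} In the preamble, a round with response $U(z_i)$ has nonnegative expected loss $\ell$. Any other round with response $y$ has $\ell\ge-y^2$. Since $\En\zeta_0^2\le1+9\theta K^2\le10\theta K^2$,
\[
\En\cL_0\ge-\frac{\En\zeta_0^2}{N-1}\ge-100\,\theta K\beta=-\lambda .
\]
For $t\ge1$, stationarity shows that $(S_t,Q_t-\delta_{x_1})$ has the same law as $(S_{t-1},Q_{t-1})$. Because $\Phi_{R_t}$ is nondecreasing in $Q$,
\[
\En\Phi_{R_t}(S_t,Q_t)\ge\En\Phi_{R_t}(S_t,Q_t-\delta_{x_1})=\En\Phi_{R_t}(S_{t-1},Q_{t-1}).
\]
By \eqref{eq:gap} and Lemma~\ref{lem:gap}(ii), for $0\le T\le n'$,
\begin{align}\label{eq:pays}
\En\cL_T\ge-\lambda+\sum_{t=1}^T\En g_t\ge-\lambda .
\end{align}

\emph{The gaps are large.} Let $W_t=w_t(0)$ on middle rounds and $W_t=0$ on other rounds. Condition on the shift and on the values of $U$ away from $x_t$. Lemma~\ref{lem:loop} then applies on middle rounds, and so $\En g_t\ge c_0\theta\,\En W_t/K$.

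Fix $T\in\{0,\dots,n'-K\}$. Let $E$ be the event that $T+1,\dots,T+K$ are middle rounds of a loop of height zero. Then $\Pr(E)\ge(1-\theta)/6\ge1/7$. On $E$ these rounds share a covariate $z_i$, and $|S_T(z_i)|\le2$. This point occurs at most $n/M+6K$ times in the whole game. The sum of $f_i^2$ over the game is therefore at most $\beta^2(n/M+6K)\le K\beta$. By Lemma~\ref{lem:response}, on $E$,
\[
\sum_{t=T+1}^{T+K}W_t\ge K\beta-(\lambda-\cL_T).
\]
Since $0\in\F$, the variable $\lambda-\cL_T$ is nonnegative everywhere, and by \eqref{eq:pays} its mean is at most $2\lambda$. Hence
\[
\sum_{t=T+1}^{T+K}\En W_t\ge\frac{K\beta}7-2\lambda=\frac{K\beta}{14}.
\]
There are at least $n/(4K)$ disjoint windows of length $K$. Using \eqref{eq:pays} and $c_0\theta n\ge9K^2$,
\[
\En\cL_{n'}\ge-\lambda+\frac{c_0\theta n\beta}{56K}\ge-\frac{K\beta}{28}+\frac{9K\beta}{56}>\lambda .
\]
This contradicts the regret bound against the zero function.
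\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:eluder}}]
As $\cE_n(\lambda)\le n$, we may assume $n\ge4$. A sequence of length $n$ splits into at most eight consecutive pieces of length at most $n/4$. Dropping earlier pieces from the denominators only increases the sum in $\cE_n(\lambda)$. Replacing $f$ by $f/30$ decreases a ratio by a factor of at most $900$. It is therefore enough to prove $\sum_i\beta_i^2/\Lambda_i\le C\lambda$ for any $k\le n/4$, any points $z_1,\dots,z_k$ and any $f_1,\dots,f_k\in\F$, where
\[
\beta_i=|f_i(z_i)|\le\tfrac1{30},\qquad\Lambda_i=\lambda+\sum_{j\le i}f_i(z_j)^2 .
\]
Ignore indices with $\beta_i=0$. Set $K_i=\lceil4\Lambda_i/\beta_i\rceil$ and $n_i=6K_i+1\le31\Lambda_i/\beta_i$. An index with $n_i>n/2$ has $\beta_i^2/\Lambda_i\le62/n$. Such indices contribute $O(1)$ in total, and we ignore them as well.

Select each remaining index independently with probability $1/n_i$, and go through the selected indices in order. If at most $n/2$ rounds have been used, \emph{play} index $i$ by spending $n_i$ rounds at $z_i$. The first response is an independent uniform $U\in[-1,1]$, and the rest form an independent $(K_i,1)$-loop. At most $n$ rounds are used altogether.

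Condition on the selection. Each round with a uniform response has nonnegative expected loss. A loop leaves $S$ unchanged and increases $Q$. Since the regularizer is fixed, \eqref{eq:gap} telescopes, and the loss of the loop is at least the sum of its gaps. These gaps are nonnegative.

Suppose $i$ is played, and let $s_0$ be the sum of the responses at $z_i$ before its uniform response. Apply Lemma~\ref{lem:response} to the actual history through that response, followed by $2K_i$ zero responses at $z_i$. This history has $\En\cL_T\ge0$. Its next $K_i$ rounds have the same functions $m_t$ as the first $K_i$ middle rounds of the actual loop. Now apply Lemma~\ref{lem:loop}, conditionally on everything before the uniform response. The expected loss of the loop is at least
\[
\frac{c_0}{K_i}\big(2K_i\beta_i-n_i\beta_i^2-Z_i-\lambda\big)\ge\frac{c_0}{K_i}\big(\tfrac32K_i\beta_i-Z_i-\lambda\big),
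\qquad Z_i=\sum_{j<i\text{ selected}}n_jf_i(z_j)^2 .
\]

Finally, average over the selection. The selected indices before $i$ have expected total length at most $n/4$. By Markov's inequality, a selected index is played with probability at least $1/2$. Also $Z_i$ is independent of the selection of $i$, and $\En Z_i+\lambda\le\Lambda_i\le K_i\beta_i/4$. Index $i$ thus contributes at least
\[
\frac1{n_i}\cdot\frac{c_0}{K_i}\Big(\frac34-\frac14\Big)K_i\beta_i\ge\frac{c_0}{62}\cdot\frac{\beta_i^2}{\Lambda_i}
\]
to the expected total loss. That total is at most $\lambda$, because $0\in\F$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:l1}}]
Let $\beta=2^{-J}$ with $J\ge0$ an integer. Along a path of a tree, say that the $j$th occurrence of a point has level $l\ge0$ if $2^{-l-1}n<j\le2^{-l}n$. At most $k_l=2^{l+1}$ points reach level $l$, and each spends at most $2^{-l}n$ rounds there. Number these points in the order in which they reach the level. The level and number on round $t$ depend only on $\epsilon_1,\dots,\epsilon_{t-1}$.

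Let $r_l=2^{J+(J-l)/2}$. For every choice of vectors $v_l\in\mathbb Z^{k_l}$ with $\|v_l\|_1\le r_l$, form the tree that takes the value $v_l(i)/r_l$ on a round of level $l$ and number $i$. Given $f$ and a path, choose $v_l$ by rounding $r_lf$ toward zero. The contribution of level $l$ to the mean squared error is at most $2^{-l}\min\{k_l/r_l^2,1/r_l\}$. This is at most $2\beta^22^{l-J}$ for $l\le J$, and at most $\beta^22^{-(l-J)/2}$ for $l>J$. The trees therefore form a $3\beta$-cover.

The number of vectors in $\mathbb Z^k$ with $\ell_1$ norm at most $r$ is at most $2^{\min\{k,\lfloor r\rfloor\}}\binom{k+\lfloor r\rfloor}k$. Its logarithm is at most $C\min\{k\log(2+r/k),\,r\log(2+k/r)\}$. The logarithm of the size of the cover is thus at most
\[
C\sum_{l\le J}2^l(1+J-l)+C\sum_{l>J}2^{J-(l-J)/2}(1+l-J)=O(1/\beta).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:upper}}]
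By \eqref{eq:gap}, the cumulative square loss equals $\inf(R+L_n)-\inf R+\sum_tg_t$. The regret is therefore at most $\lambda+\sum_tg_t$.

Use $J$, $a$ and $\psi$ from the proof of Lemma~\ref{lem:gap}. Take $f_k\in\F$ with $J(f_k)\to0$ and $f_k(x_t)\to a$. For $f\in\F$ let $\Delta=f-f_k$. Since $J\ge0$ at the midpoint of $f$ and $f_k$,
\[
J(f)+J(f_k)\ge\omega(\Delta)+\tfrac12\sum_{s<t}\Delta(x_s)^2 .
\]
For $|y|\le1$ we also have $(f_k(x_t)-y)^2-(f(x_t)-y)^2\le4|\Delta(x_t)|-\Delta(x_t)^2$. Letting $k\to\infty$, we bound the gap of the leader:
\[
\sup_{f\in\F}\big\{(a-y)^2-(f(x_t)-y)^2-J(f)\big\}\le\sup_{\Delta\in\F-\F}\Big\{4|\Delta(x_t)|-\omega(\Delta)-\tfrac12\sum_{s\le t}\Delta(x_s)^2\Big\}.
\]
For the last-step prediction $m$, the gap in \eqref{eq:psi} is convex in $y_t$, so it is at most its common value at $\pm1$. This value is at most the leader's gap at $1$ if $a\le m$, and at most the leader's gap at $-1$ if $a\ge m$. The same bound follows.
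\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:mart}}]
Let $b=4\Rad_n/n$. Consider finite binary trees labeled by members of $\F$ in which every internal node is the midpoint of its two children. Leaves may have different depths. Let $f_0,\dots,f_\tau$ be the labels along a fair random walk from the root to a leaf, and define
\[
W(f)=\sup\En\sum_{t=1}^\tau\big(4\|f_t-f_{t-1}\|_\infty-b\big),
\]
where the supremum is over trees with root $f$. The one-node tree gives $W\ge0$.

At each internal node choose a point $x_t$ that nearly attains the norm. Name the children $\epsilon_t=\pm1$ so that $\epsilon_t(f_t-f_{t-1})(x_t)\ge0$. By the martingale property,
\[
\En\sum_{t\le\tau}|(f_t-f_{t-1})(x_t)|=\En\sum_{t\le\tau}\epsilon_tf_\tau(x_t)\le\Rad_n\,\En\lceil\tau/n\rceil .
\]
To see the inequality, split time into stretches of length $n$ and take a supremum over $\F$ in each stretch that is started. Completing a stretch with further signs can only increase its expected supremum, by Jensen's inequality. It follows that $W\le4\Rad_n$.

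Joining two trees at a new root gives $W(\frac{f+h}2)\ge2\|f-h\|_\infty-b+\frac12(W(f)+W(h))$. So Lemma~\ref{lem:upper} applies to $R=-W$ with $\omega=4\|\cdot\|_\infty-2b$. The regret is at most $4\Rad_n+2bn=12\Rad_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:quad}}]
We may assume $0<\Gamma<\infty$. First let $\X$ be finite. Let $\Sigma$ range over the closed convex hull of $\{ff^\top:f\in\F\}$, let $Q$ range over nonnegative diagonal matrices of trace $n$, and let $H$ range over positive definite matrices. The function
\[
\Theta(H;\Sigma,Q)=\tr(H\Sigma)+\log\frac{\det(H+Q)}{\det H}=\tr(H\Sigma)+\int_0^1\tr\big(Q(H+uQ)^{-1}\big)\,du
\]
is continuous, convex in $H$, and concave in $(\Sigma,Q)$.

Fix $(\Sigma,Q)$, and let $\sigma_k^2$ be the eigenvalues of $Q^{1/2}\Sigma Q^{1/2}$. If $\Sigma=\int ff^\top d\mu$ and $Q=n\operatorname{diag}(\pi)$, then $\sigma_k=\sqrt n\,s_k$. By continuity, $\sum_k\log(1+\sigma_k)\le\Gamma$ in all cases. Let $B$ have the same eigenvectors, with eigenvalues $b_k>0$, and take $H=Q^{1/2}BQ^{1/2}+\varepsilon I$. Then $Q^{1/2}H^{-1}Q^{1/2}\preceq B^{-1}$. Let $\varepsilon\to0$ and take $b_k=1/(\sigma_k+\sigma_k^2)$, or $b_k\to\infty$ if $\sigma_k=0$. This gives
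\[
\inf_H\Theta\le\sum_k\Big(\frac{\sigma_k}{1+\sigma_k}+\log(1+\sigma_k+\sigma_k^2)\Big)\le3\Gamma .
\]
By Sion's minimax theorem, a single $H$ has $\Theta\le4\Gamma$ for all $(\Sigma,Q)$. Set $R(f)=f^\top Hf$, so that $0\le R\le4\Gamma$ on $\F$.

Regard the counts $Q_t$ as diagonal matrices. The matrix determinant lemma gives
\[
\delta_{x_t}^\top(H+Q_t)^{-1}\delta_{x_t}=1-\frac{\det(H+Q_{t-1})}{\det(H+Q_t)}\le\log\frac{\det(H+Q_t)}{\det(H+Q_{t-1})} .
\]
With \eqref{eq:amgm} and Cauchy--Schwarz, this implies that for all points $x_t$ and functions $\Delta_t$,
\begin{align}\label{eq:closed}
\sum_{t=1}^n\Big\{4|\Delta_t(x_t)|-\tfrac12R(\Delta_t)-\tfrac12\sum_{s\le t}\Delta_t(x_s)^2\Big\}\le32\,\Gamma .
\end{align}

For infinite $\X$, carry out this construction on each finite subset. The resulting quadratic forms on the span of $\F$ are pointwise bounded. By Tychonoff's theorem, a subnet converges pointwise to a nonnegative quadratic form $R$. Both the bound $R\le4\Gamma$ on $\F$ and inequality \eqref{eq:closed} pass to the limit. Lemma~\ref{lem:upper} with $\omega=R/2$ completes the proof.
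\end{proof}

\begin{proof}[\textbf{Proof for Example~\ref{ex:besov}}]
Let $\alpha=1+s/d-1/q>1$, so that $1/(2\alpha)=d/(2s'+d)$. Constants may depend on the class. We use two standard facts \cite{Triebel06}.
\begin{enumerate}
\item[(a)] A fixed smooth bump, dilated to width $h\le1$, has $B^s_{q,r}$ norm $O(h^{d/q-s})$.
\item[(b)] Each $f\in\F$ has a uniformly convergent wavelet expansion $\sum_{j\ge0}\sum_ka_{jk}(f)\varphi_{jk}$ on $\X$. Level $j$ has $O(2^{jd})$ terms, and
\[
\sup_x\sum_k\varphi_{jk}(x)^2\le C,\qquad\Big(\sum_k|a_{jk}(f)|^q\Big)^{1/q}\le C2^{-j(s-d/q)} .
\]
\end{enumerate}
By (a), disjoint bumps give a star of size $M$ and of any height up to $cM^{1-\alpha}$. Take $M=\lceil n^{1/(2\alpha)}\rceil$ and $\beta=c'M/\sqrt n$ with $c'$ small. For large $n$, Lemma~\ref{lem:star} applies and gives $\Ptv_n\ge cn^{1/(2\alpha)}$.

For the upper bound, split the operator $T$ by wavelet levels. Since $q\le2$, fact (b) and Cauchy--Schwarz bound the nuclear norm of level $j$ by
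\[
\sum_k\|a_{jk}\|_{L_2(\mu)}\|\varphi_{jk}\|_{L_2(\pi)}\le C2^{-jd(\alpha-1)} .
\]
For each $k\ge1$, the operator $T$ is therefore the sum of an operator of rank at most $k$ and one of nuclear norm at most $Ck^{1-\alpha}$. Hence $s_{2k}\le Ck^{-\alpha}$, and also $s_1\le1$. Corollary~\ref{cor:quad} and \eqref{eq:sum} give $P_n\le Cn^{1/(2\alpha)}$.
\end{proof}

\end{document}
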